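# RESTORE OR FORGET: WHICH GATE LIBRARIES ADAPT FAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that has acquired noisy operations in a source domain can adapt by composing them. We determine which libraries of operations make this efficient, over every finite vocabulary, when each gate returns a uniform symbol with small probability. The answer depends on one property that can be tested in polynomial time. A library has a *restoring organ* if, using constants, it can map all inputs onto two symbols while taking majorities of those two. Without an organ, every circuit forgets exponentially with depth at every positive noise level. At each fixed accuracy, O(log M) input/output pairs and polynomial time then suffice to compete with all circuits on M inputs, however large. With an organ and small noise, the source and target sample requirements are nearly linear in circuit size, and learning from outcomes is cryptographically hard. The forgetting theorem is also a converse to von Neumann's theorem on reliable computation: over any finite alphabet, a gate set tolerates some replacement noise exactly when it can build his restoring organ.

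## 1 INTRODUCTION

Compositional adaptation separates the learning of operations from the learning of their arrangement. Anonymous (2026) formalizes this through causal transportability. Source traces supply estimates of local conditionals, called *gates*. Circuit-TR composes them when the target circuit is known, and Circuit-AD selects a circuit from target input/output pairs when it is not.

Both guarantees deteriorate with circuit size, and the paper leaves open whether a good composition can be found efficiently. It also shows that long chains of noisy unary gates lose their signal, and notes that general circuits might protect the signal by redundancy.

These issues are connected. If noise always erases long computations, the learner only needs to search short ones. If long computations can be protected, they can hide a cryptographic key. It is not evident that these are the only possibilities. Circuits have unlimited fan-out and may encode information in correlations among many positions. Over three or more symbols, there are also infinitely many inequivalent libraries.

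We prove that at small noise there is no third possibility. Our contributions are:

1. **A criterion for forgetting.** A library without a restoring organ forgets exponentially, uniformly over all circuits, at every positive noise level. The criterion is decidable in polynomial time (Section 3).
2. **Fast adaptation.** For these libraries, circuit size disappears from the zero-shot bound, the few-shot bound and the search time (Section 4.1).
3. **Slow adaptation.** For every other library, all three conclusions fail at small noise, the last under a standard cryptographic assumption (Section 4.2).

Earlier classifications concern noiseless Boolean circuits (Dalmau, 1999; ten Cate, 2026). Earlier forgetting theorems assume high noise or particular rules (Evans & Schulman, 1999; Marcovici et al., 2019). Appendix E discusses this work and the origins of our tools.

## 2 NOISY CIRCUITS AND LEARNING

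Let $\mathcal V$ be a vocabulary of $q\ge2$ symbols. A *library* is a nonempty finite set of operations on $\mathcal V$, with arities between 1 and $c$. At noise level $p\in(0,1)$, an operation $f$ defines the gate

$$P_f(y\mid \mathbf v)=(1-p)\,\mathbb 1\{y=f(\mathbf v)\}+p/q .$$

This is the noise model in the arithmetic examples of Anonymous (2026).

A *circuit* $C$ has $M$ noiseless inputs followed by $s$ gates with independent noise. Each gate reads a list of earlier positions, with repetition allowed. Its *concept* $\mu_C(y\mid\mathbf x)$ is the law of the last gate given the inputs. A predictor has risk $\mathcal R(\mu)=\mathbb E[-\log\mu(Y\mid\mathbf X)]$ under the target distribution. Its excess risk $\mathcal E(\mu)$ subtracts the risk of the true conditional. Logarithms are natural.

Fitted gates have *error $a$* if each row is within KL divergence $a$ of the true row and all entries exceed a fixed positive floor. Under source coverage, $N$ traces give $a=\widetilde O(1/N)$. Write $\hat\mu_C$ for the concept of $C$ with fitted gates.

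We use one result about Circuit-AD (Anonymous, 2026, Equations (35) and (37)). Given $n$ target pairs, with probability at least $1-\eta$, its output satisfies

$$\mathcal R(\hat\mu_{\rm AD})\le \mathcal R(\hat\mu_C)+K\sqrt{\frac{s\log(M+s)+\log(1/\eta)}{n}}\tag{1}$$

for every $s$ and every circuit $C$ with $s$ gates. The count of parent lists behind this bound also covers lists with repetition.

Throughout, $K,\kappa,\gamma$ are positive constants that may change between occurrences. They may depend on the library, the noise level and the floor, but never on $M$ or the circuit.

## 3 RESTORING ORGANS

### 3.1 The criterion

A *polynomial* of a library is an operation built, without noise, from library operations, variables and constant symbols.

**Definition 3.1 (Restoring organ).** A restoring organ is a polynomial $\omega:\mathcal V^3\to\{a,b\}$, with $a\ne b$, that agrees with majority on $\{a,b\}^3$.

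The range condition applies to all of $\mathcal V^3$, because noise produces symbols outside $\{a,b\}$.

**Example 3.2.** The first five rows use the arithmetic operations of Anonymous (2026) on $\{0,\dots,q-1\}$.

| Library | Organ |
|---|---|
| Modular addition and subtraction | No |
| Minimum and modular multiplication | No |
| Maximum and minimum | Yes |
| Remainder alone | Yes |
| Modular addition and multiplication | Yes |
| Multiplication in a solvable group | No |
| Multiplication in a nonabelian simple group | Yes |
| NAND on $\{0,1,\bot\}$, returning $\bot$ if an argument is $\bot$ | No |

The last library computes every Boolean function without noise. The criterion therefore differs from noiseless expressive power.

**Proposition 3.3.** *The existence of a restoring organ can be decided in time polynomial in the size of the operation tables.*

Appendix A.4 proves the proposition and verifies the table.

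### 3.2 Forgetting

The main theorem concerns a slightly more general object than a circuit. A *network* is a finite directed acyclic graph with at most $c$ parents per position. Its values are $X_v=\varphi_v(X_{\mathrm{pa}(v)})$, where the $\varphi_v$ are independent random polynomials. Position $v$ is *$\delta$-noisy* if $\Pr(\varphi_v\equiv a)\ge\delta$ for every symbol $a$. A network is $\delta$-noisy if all its positions are. Fixing the input of a circuit gives a $(p/q)$-noisy network.

Given a *window* $W$ of positions, the *depth* of $v$ is the length of a shortest directed path from $v$ to $W$. Two networks with the same window *agree to depth $D$* if they have the same positions of depth at most $D$, and the same parent lists and operation laws at depths less than $D$.

**Theorem 3.4 (Forgetting).** *Suppose the library has no restoring organ, and let $\delta>0$. There are $K,\kappa>0$, depending only on $q,c,\delta$, such that any two $\delta$-noisy networks that agree to depth $D$ satisfy*

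$$\big\|\mathrm{Law}(X_W)-\mathrm{Law}(X'_W)\big\|_{\rm TV}\le K\,|W|\,e^{-\kappa D}.$$

The proof removes one minimal congruence of the vocabulary at a time. Within its classes, information travels in one of three ways. It may follow a single path, which a replacement cuts. It may travel linearly, and replacements then randomize the subspace carrying it. Otherwise, every position carrying it can be disabled by some symbol, and we bound the expected number of such positions.

With an organ and small noise, Lemma D.1 preserves a bit through arbitrary depth. The criterion is therefore exact.

The theorem also applies to cellular automata. Suppose a local rule has no organ, and each cell is independently replaced, with positive probability, by a draw from a fixed full-support law. Space-time diagrams up to time $t$ from two initial states agree to depth $t-1$. The automaton is thus exponentially ergodic, in every dimension.

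## 4 FAST AND SLOW ADAPTATION

### 4.1 Libraries without an organ

**Theorem 4.1 (Fast adaptation).** *Suppose the library has no restoring organ. Fix any $p\in(0,1)$, and let $\varepsilon,\eta\in(0,1)$. The target distribution is arbitrary, and infima range over circuits of all sizes.*

*(a) Compression. Every circuit $C$ has a substitute $C'$ with at most $(2/\varepsilon)^K$ gates such that $|\log\mu_C-\log\mu_{C'}|\le\varepsilon$ everywhere.*

*(b) Search. Given the gates and $n\ge(2/\varepsilon)^K\log(2M/\eta)$ target pairs, one can find in time $n(2M)^{(2/\varepsilon)^K}$ a circuit whose risk is at most $\inf_C\mathcal R(\mu_C)+\varepsilon$, with probability at least $1-\eta$.*

*(c) Few-shot adaptation. With fitted gates of error $a$, Circuit-AD satisfies, with probability at least $1-\eta$,*

$$\mathcal R(\hat\mu_{\rm AD})\le\inf_C\mathcal R(\mu_C)+K\Big(a+\frac{\log(2M/\eta)}n\Big)^{\gamma}.$$

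*(d) Zero-shot transport. If the target concept is $\mu_C$ and $C$ is supplied, Circuit-TR applied to a truncation of $C$ has excess risk at most $Ka^\gamma$.*

The exponent of $M$ in (b) depends on the accuracy. Removing this dependence would require a breakthrough even for XOR. A chain of XOR gates computes a sparse noisy parity, and no polynomial-time learner is known for noisy parities of logarithmically many variables.

### 4.2 Libraries with an organ

**Theorem 4.2 (Slow adaptation).** *Suppose the library has a restoring organ. There is $p_0>0$ such that the following hold for every $p\in(0,p_0]$.*

*(a) Target samples. For all large $s$, there is an input distribution with $M=O(\log s)$ on which any learner given the gates and $n\le s/(K\log s)$ pairs has expected excess risk above $0.1$ for some circuit with at most $s$ gates.*

*(b) Search. Assume one-way functions secure against polynomial-size circuits exist. Then no learner running in time $\mathrm{poly}(M,s)$ attains excess risk $0.1$ with probability $2/3$ for all $s$-gate circuits and input distributions. This holds even if it knows the gates and may return any efficiently evaluable predictor.*

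*(c) Source samples. For all large $s$, there are $p'\in[p/2,p)$, an input distribution and a circuit with at most $s$ gates with the following property. Suppose a learner knows the library and the circuit, and knows that the noise level is $p$ or $p'$. Give it only source traces, containing at most $s/(K\log^3s)$ gate applications in total. Then its expected excess risk exceeds $0.1$ at one of the two levels.*

For every library with an organ, the dependence on circuit size in the Circuit-AD and Circuit-TR guarantees is thus necessary up to logarithms. For every other library it can be removed.

**When process supervision is needed.** With complete target traces, gates and parents can be selected one position at a time, using polynomial time and samples (Anonymous, 2026, Section 5.2 and Proposition C.4). Fix the accuracy at $0.1$, take small noise, and assume one-way functions. Process supervision then gives a superpolynomial saving in worst-case time exactly for the libraries that have a restoring organ.

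## 5 CONCLUSIONS

At small replacement noise, the libraries that can carry out long computations are exactly those whose compositions are hard to learn from outcomes. The operation tables determine which case holds before any target data are collected. Maximum and minimum already contain an organ, as does remainder. Efficient search guarantees for such libraries must therefore use intermediate observations or further assumptions on the target.

## REFERENCES

Anonymous. Adapting, fast and slow: On few-shot transportability of compositions. Under review at ICLR 2027, 2026.

K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

V. Dalmau. Boolean formulas are hard to learn for most gate bases. *Algorithmic Learning Theory*, pp. 301–312, 1999.

W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45(7), 1999.

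O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. American Mathematical Society, 1988.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on two-dimensional regular grids. *IEEE Transactions on Information Theory*, 68(10), 2022.

I. Marcovici, M. Sablik, and S. Taati. Ergodicity of some classes of cellular automata subject to noise. *Electronic Journal of Probability*, 24, 2019.

W. D. Maurer and J. L. Rhodes. A property of finite simple non-abelian groups. *Proceedings of the AMS*, 16, 1965.

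P. P. Pálfy. Unary polynomials in algebras, I. *Algebra Universalis*, 18, 1984.

N. Pippenger. On networks of noisy gates. *FOCS*, 1985.

N. Shutty, M. Wootters, and P. Hayden. Tight limits on nonlocality from nontrivial communication complexity; a.k.a. reliable computation with asymmetric gate noise. arXiv:1809.09748, 2018.

A. K. Tan, M. Ho, and I. L. Chuang. Reliable computation by large-alphabet formulas in the presence of noise. arXiv:2306.13262, 2023.

B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

# Supplementary Material

## A THE STRUCTURE OF A LIBRARY

Here a *clone* $\mathcal P$ is a set of operations on a finite set that contains all projections and constants and is closed under composition. We call its members polynomials.

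A *congruence* is an equivalence relation preserved by all unary polynomials, and hence by all polynomials. It defines a quotient clone. A *retract* is the image $U$ of an idempotent unary polynomial $e$. It carries the clone of restrictions of polynomials $eF$ to $U$. For any self-map $f$ of a set with at most $q$ elements, the iterate $f^\infty:=f^{q!}$ is idempotent.

### A.1 Retracts and quotients

**Lemma A.1.** *If a retract or a quotient of $\mathcal P$ has a restoring organ, so does $\mathcal P$.*

*Proof.* For a retract, use $\omega(e(x),e(y),e(z))$.

For a quotient, let $\omega\in\mathcal P$ induce an organ on classes $A_0,A_1$. Call a unary polynomial *admissible* if its image lies in $A_0\cup A_1$ and it maps each $A_i$ into itself. An example is $\omega(x,x,x)$. Choose an idempotent admissible $e$ with smallest image $U$, and put $U_i=U\cap A_i$. Every admissible $f$ is injective on $U$, since $(fe)^\infty$ has image inside $f(U)$.

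Fix $a_0\in U_0$ and let $h(\cdot,y)=(e\omega(\cdot,y,a_0))^\infty$. This binary polynomial acts as conjunction on the two classes. For $y\in U_1$, the map $h(\cdot,y)$ is admissible and idempotent with values in $U$, so it is the identity on $U$. For $x\in U_1$, the admissible map $h(x,\cdot)$ is therefore constant on $U_1$. Injectivity gives $|U_1|=1$. Symmetrically $|U_0|=1$, and $e\omega$ is an organ. ∎

### A.2 The core of a minimal congruence

Let $\beta$ be minimal among the congruences other than equality. "Class" now means $\beta$-class. Fix a class $B_0$ with at least two elements.

**Lemma A.2.** *There are a set $T\subseteq B_0$ with $|T|\ge2$ and an idempotent unary polynomial $e$ with $e(B_0)=T$ such that:*

1. *Every unary polynomial mapping $T$ into $T$ is constant or bijective on $T$.*
2. *(Connectivity.) Any two elements of a class are joined by a chain whose consecutive elements lie in a common set $g(T)$, with $g$ a unary polynomial.*
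3. *(Separation.) For distinct $x,y$ in a class $B$, some unary polynomial $f$ has $f(\mathcal V)\subseteq e(\mathcal V)$, $f(B)\subseteq T$ and $f(x)\ne f(y)$.*

*Separation holds for every idempotent $e$ with $e(B_0)=T$.*

*Proof.* Among unary polynomials mapping $B_0$ into itself nonconstantly, choose $f_0$ with $T=f_0(B_0)$ smallest. This gives (1). The equivalence relation generated by the sets $g(T)$ is a congruence inside $\beta$ other than equality. It equals $\beta$, which gives (2).

By (2), $f_0$ is nonconstant on some $g(T)\subseteq B_0$. Then $f_0g$ maps $B_0$ into $T$ and permutes $T$. Take $e=(f_0g)^\infty$.

For (3), relate $x$ and $y$ in the same class if $ef(x)=ef(y)$ for every unary polynomial $f$ mapping that class into $B_0$. This is a congruence inside $\beta$. It does not relate distinct elements of $T$, so it is equality. ∎

Consider the restrictions to $T$ of the polynomials that preserve $T$. At least one of the following holds.

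- **(U)** Each depends on at most one argument.
- **(A)** $T$ is a vector space over a finite field, and each is affine.
- **(S)** $T=\{0,1\}$ after renaming, and one of them is conjunction.

For $|T|\ge3$, Pálfy's theorem states that property (1) implies (U) or (A) (Pálfy, 1984; Hobby & McKenzie, 1988, Chapter 4).

For $|T|=2$, a non-affine operation has a nonzero mixed second difference. It therefore restricts to $(x+a)(y+b)+a'$ over $\mathbb F_2$. If this restriction is monotone, it is conjunction or disjunction. Otherwise it also yields negation, and hence conjunction.

**Lemma A.3.** *Let a polynomial $F$ map a product of classes into $T$. On that product, $F$ depends on at most one argument in case (U), and is a sum of functions of single arguments in case (A).*

*Proof.* In case (A), a mixed second difference vanishes when each of the two coordinates moves within a set $g(T)$. By connectivity and telescoping, all mixed second differences vanish.

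In case (U), suppose $F$ depends on its first argument. By connectivity, some $F(g(\cdot),\mathbf y)$ is nonconstant on $T$. Let one coordinate of $\mathbf y$ move within a set $g'(T)$. The resulting binary operation on $T$ depends on its first argument, so it does not depend on its second. By connectivity, $F(g(t),\mathbf y)$ is independent of $\mathbf y$ for every $t\in T$.

If $F$ also depended on another argument, the same reasoning would make it depend on that argument at every value of the first. This is a contradiction. ∎

### A.3 Conjunctive tests

**Definition A.4.** Given symbols $z_0,z_1$, a map $\tau:\mathcal V\to\{0,1\}$ is a *conjunctive test* for a clone if:

- $\tau F(z_0)\le\tau F(z_1)$ for every unary polynomial $F$;
- no binary polynomial $F$ has $\tau F(z_0,z_0)=0$ and $\tau F(z_1,z_0)=\tau F(z_0,z_1)=1$.

If $\tau$ is conjunctive, so is $\tau f$ for every unary polynomial $f$.

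A *selector* is a map that sends each class to a single member of that class. Let $\mathcal P'$ be the clone generated by $\mathcal P$ and all selectors. It also preserves $\beta$.

**Lemma A.5.** *Suppose $\mathcal P$ has no restoring organ and (S) holds. There are $z_0,z_1$ and a conjunctive test $\tau$ for $\mathcal P'$ with the following property. If a unary $\Phi\in\mathcal P'$ is nonconstant on some class, then there are unary $f,g\in\mathcal P$ with*

$$\tau f\Phi g(z_0)=0,\qquad \tau f\Phi g(z_1)=1 .$$

*Proof.* **A retract with a unit.** Choose $e$ in Lemma A.2 with $U=e(\mathcal V)$ smallest. Then $U\cap B_0=T$. Moreover,

$$\Psi\in\mathcal P,\quad \Psi(U)\subseteq U,\quad\Psi(T)=T\quad\Longrightarrow\quad\Psi\text{ permutes }U.\tag{2}$$

Indeed, $(\Psi e)^\infty$ is another choice of $e$, with image inside $\Psi(U)$.

Let $\wedge$ be a polynomial restricting to conjunction on $T$, and put $h(\cdot,y)=(e(\cdot\wedge y))^\infty$. By (2), $h(\cdot,1)$ is the identity on $U$, and $\sigma=h(1,\cdot)$ permutes $U$ and fixes $1$. On $U$, the inverse $\sigma^{-1}$ is a power of $\sigma$. Hence $x*y=h(x,\sigma^{-1}(y))$ is a polynomial on $U$ with two-sided unit $1$.

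**A simple quotient.** If $U=T$, let $\alpha$ be equality on $U$. Otherwise $\beta|_U$ is a proper congruence of the retract, and we let $\alpha$ be a maximal proper congruence containing it. The quotient $S=U/\alpha$ has at least two elements and only the two trivial congruences. By Lemma A.1, it has no organ. Apply Lemma A.2 to $S$ and its full congruence. The resulting set $T_S$ is a retract of $S$.

Suppose (U) or (A) holds for $T_S$. Separation and Lemma A.3 then give, in $S$,

$$h(x,y)=h(x',y)\ \Longrightarrow\ h(x,1)=h(x',1).$$

Idempotence gives $h(\sigma(y),y)=h(1,y)$. Hence $\sigma(y)\mathrel\alpha1$ for every $y\in U$. This is impossible because $\sigma$ is onto.

So $T_S=\{0',1'\}$ has conjunction. It has neither disjunction nor negation, since either would give an organ. Consequently:

(†) Every polynomial on $T_S$ is monotone, and none takes the values $0',1',1'$ at $(0',0'),(1',0'),(0',1')$.

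**The test.** Write bars for $\alpha$-classes. By connectivity, some unary polynomial $g_S$ of $S$ has $g_S(T_S)=\{\bar1,\bar z\}$ with $z\in U$ and $\bar z\ne\bar1$. Choose a polynomial $f_S:S\to T_S$ separating these elements. By monotonicity, $f_Sg_S$ is the identity on $T_S$.

If $g_S(0')=\bar1$, then $f_S(g_S(x)*g_S(y))$ violates (†). Thus $g_S(0')=\bar z$ and $g_S(1')=\bar1$. Identify $0',1'$ with the test values $0,1$, and set

$$z_0=z,\qquad z_1=1,\qquad \tau(x)=f_S\big(\overline{e(x)}\big).$$

Then $\tau(z_i)=i$, and (†) shows that $\tau$ is conjunctive for $\mathcal P$.

It is also conjunctive for $\mathcal P'$. If $U\ne T$, then $\tau$ is constant on classes, so deleting the selectors from an expression $F$ leaves $\tau F$ unchanged. If $U=T$, then $z_0$ and $z_1$ share a class. On arguments in $\{z_0,z_1\}$, every selector output can then be replaced by a constant.

**Detection.** By connectivity and separation, choose $f,g\in\mathcal P$ such that $\Psi=f\Phi g$ takes values in $U$ and permutes $T$. In an expression for $\Psi(x)$, rename as $y$ every occurrence of $x$ inside the argument of a selector. This gives $G\in\mathcal P'$ with $G(x,x)=\Psi(x)$.

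The map $G(\cdot,1)$ belongs to $\mathcal P$, takes values in $U$, and agrees with $\Psi$ on $T$. By (2), it permutes $U$. After composing $f$ on the left with a power of this map, we may assume that $G(\cdot,1)$ is the identity on $U$. Then $\tau\Psi(1)=1$, and

$$\tau\Psi(z)=\tau G(z,z)\le\tau G(z,1)=\tau(z)=0.\qquad∎$$

### A.4 Proof of Proposition 3.3 and the examples

An organ on $\{a,b\}$ exists exactly when:

1. some polynomial agrees with majority on $\{a,b\}^3$; and
2. for each $u\notin\{a,b\}$, some unary polynomial fixes $a,b$ and sends $u$ into $\{a,b\}$.

For necessity, use $\omega$ and $\omega(x,x,x)$. For sufficiency, start from the identity map. While its image contains some $u\notin\{a,b\}$, compose with the polynomial for $u$, which shrinks the image. Apply the final map to the output of the polynomial in (1).

The values of polynomials at $j$ given points form a subset of $\mathcal V^j$. This subset is the closure of the constant and projection tuples under the library operations. Here $j\le8$, so both conditions can be checked in polynomial time for all pairs $a,b$. ∎

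**Absorbing symbols.** Suppose every operation returns $\bot$ whenever an argument is $\bot$. An organ depends on its first argument, so $\omega(\bot,y,z)=\bot$. Thus $\bot\in\{a,b\}$, say $\bot=a$. Then $\omega(a,b,b)=a$, a contradiction. This covers the last row of Example 3.2, and the second row with $\bot=0$.

**Solvable groups.** Suppose an organ exists. Put $u=a^{-1}b$, and let $H$ be the last term of the derived series containing $u$. The map $(x,y,z)\mapsto a^{-1}\omega(ax,ay,az)$ is a product of conjugates of its arguments and their inverses. It therefore induces a homomorphism $H^3\to H/[H,H]$. This homomorphism kills $(u,1,1)$ and $(1,u,1)$ but not $(u,u,1)$, a contradiction. The first row is a special case.

**Libraries with an organ.** Maximum and minimum give $\min(1,\mathrm{median}(x,y,z))$. Remainder, with $x\bmod0=x$, acts on $\{0,1\}$ as $x\wedge\neg y$, which with constants generates all Boolean functions. For $q\ge3$, the map $x\bmod2$ retracts onto $\{0,1\}$. Addition and multiplication have a prime field as a quotient. Every function on that field is a polynomial, so Lemma A.1 applies. Every function on a finite nonabelian simple group is also a polynomial (Maurer & Rhodes, 1965).

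## B PROOF OF THEOREM 3.4

Delete positions with no path to the window. Let $L_t$ be the set of positions of depth $t$. Parents of positions of depth less than $t$ have depth at most $t$. Hence

$$X_W=F_t(X_{L_t}),\tag{3}$$

where $F_t$ is a tuple of polynomials determined by the operations at depths less than $t$. Networks need not be layered, so $X_{L_t}$ need not be independent of $F_t$.

### B.1 Few deep positions are critical

Fix a clone and a conjunctive test $\tau$. Write $a\to a'$ if $(a,a')=(g(z_0),g(z_1))$ for a unary polynomial $g$. Constant polynomials give $a\to a$. Let $\preceq$ be the transitive closure of $\to$. All polynomials, and $\tau$, are monotone for this preorder. Definition A.4 gives:

(‡) If $F$ is a polynomial and $\tau F(\mathbf x)=0$, there is at most one coordinate in which moving along one arrow changes the value to 1.

Consider a network with window $\{w\}$. Let $\Phi_v(a)$ be the value at $w$ when $\varphi_v$ is replaced by the constant $a$. Call $v$ *critical* if $\tau\Phi_v(a)=0$ and $\tau\Phi_v(a')=1$ for some arrow $a\to a'$.

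**Lemma B.1.** *Let $r=\lceil2q/\delta\rceil$. In a $\delta$-noisy network, the expected number of critical positions of depth greater than $t$ is at most $(q/\delta)\,2^{-\lfloor t/r\rfloor}$.*

*Proof.* Let $b_t$ be the supremum of the probability that each of $L_0,\dots,L_t$ contains a critical position. The supremum ranges over networks that are $\delta$-noisy at depths at most $t$. We claim that in any such network, for any set $J$ of $\delta$-noisy positions of depth greater than $t$,

$$\mathbb E\,\#\{v\in J\text{ critical}\}\le(q/\delta)\,b_t.\tag{4}$$

In a network that is $\delta$-noisy to depth $t+r$, take $J=L_{t+1}\cup\dots\cup L_{t+r}$. Then (4) gives $r\,b_{t+r}\le(q/\delta)b_t$, so $b_t\le2^{-\lfloor t/r\rfloor}$. A second use of (4) proves the lemma.

To prove (4), call $v\in J$ a *blocker* if $\varphi_v\equiv a$ for some $a$, and an arrow leaving $a$ witnesses that $v$ is critical. Since $\Phi_v$ is independent of $\varphi_v$, we have $\Pr(v\text{ is a blocker})\ge\delta\Pr(v\text{ is critical})$. The output is a polynomial in the constants at the blockers, so (‡) permits at most one blocker. Therefore

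$$\delta\,\mathbb E\,\#\{v\in J\text{ critical}\}\le\Pr(\text{a blocker exists}).$$

Define a *raised* network as follows. Whenever $v\in J$ has a constant operation $a$, replace it independently by a uniformly chosen constant $a'$ with $a\to a'$. The raised network is $\delta$-noisy at depths at most $t$, and its values satisfy $X\preceq\tilde X$.

Given that a blocker exists, it is raised along a witnessing arrow with probability at least $1/q$. In that event, $\tau(X_w)=0$ and $\tau(\tilde X_w)=1$. It remains to show that the raised network then has a critical position in $L_j$ for each $j\le t$.

The two networks share $F_j$ in (3). Move from $X_{L_j}$ to $\tilde X_{L_j}$, one coordinate and one arrow at a time. At some step $a\to a'$ in a coordinate $v$, the value of $\tau F_j$ changes from 0 to 1.

Now hold coordinate $v$ at $a$ and advance the other coordinates to their final values, one arrow at a time. Substituting $a'$ for $a$ gives 1 throughout, by monotonicity. By (‡), the value with $a$ stays 0. Thus

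$$\tau F_j\big(a,\tilde X_{L_j\setminus\{v\}}\big)=0,\qquad a\preceq\tilde X_v .$$

Forcing $v$ to $a$ in the raised network can only lower the other values. Hence $\tau\tilde\Phi_v(a)=0$, while $\tau\tilde\Phi_v(\tilde X_v)=1$. Some arrow on a path from $a$ to $\tilde X_v$ shows that $v$ is critical. So $\Pr(\text{a blocker exists})\le q\,b_t$, which proves (4). ∎

### B.2 Forgetting within classes

Fix a minimal congruence $\beta$. To *scramble* a position $v$, replace $\varphi_v$ by $\rho_v\varphi_v$, where $\rho_v$ is an independent uniform selector. Scrambling does not change the class of any value. A scrambled $\delta$-noisy position is still $\delta$-noisy, as a position over $\mathcal P'$.

**Lemma B.2.** *Suppose there is no restoring organ. In a $\delta$-noisy network, scrambling all of $L_D$ changes the law of $X_W$ by at most $K|W|e^{-\kappa D}$ in total variation, where $K,\kappa$ depend only on $q,\delta$.*

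*Proof.* Assume $D\ge1$, and consider the three cases of Appendix A.2.

**Case (S).** Scramble each position of $L_D$ independently with probability $\lambda\in[0,1]$. This gives a $\delta$-noisy network over $\mathcal P'$. Let $\Phi_{v,w}(a)$ be the value at $w$ when $v$ is forced to $a$. The probability of an event $E$ concerning $X_W$ is affine in each position's scrambling probability. Therefore

$$\Big|\frac{d}{d\lambda}\Pr\nolimits_\lambda(E)\Big|\le\sum_{w\in W}\sum_{v\in L_D}\Pr\nolimits_\lambda(\Phi_{v,w}\text{ is nonconstant on a class}).$$

By Lemma A.5, each event on the right makes $v$ critical, with output $w$, for one of at most $2^q$ conjunctive tests $\tau f$. Every path from $v$ to $w$ has length at least $D$. Lemma B.1 bounds the sum by $|W|\,2^q(q/\delta)\,2^{-\lfloor(D-1)/r\rfloor}$. Integrate over $\lambda$.

**Conditioning in cases (U) and (A).** Condition on the class $B_v$ of every $X_v$. This event is an intersection of events that each concern one operation. The $\varphi_v$ therefore remain independent. Each maps the product of its parents' classes into $B_v$, and equals each constant in $B_v$ with probability at least $\delta$.

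For each $w\in W$, choose at most $q^2$ unary polynomials $f$ that map $B_w$ into $T$ and jointly separate its elements. The list of all the values $f(X_w)$, which we call the *code*, determines $X_W$.

**Case (U).** Follow one coordinate $f(X_w)$ backward. Reveal $\varphi_w$. By Lemma A.3, $f\varphi_w$ is either constant on the parents' classes or agrees there with a unary polynomial in one parent. Stop in the first case, and continue at that parent in the second.

Each step reveals a new operation and stops with probability at least $\delta$. Reaching $L_D$ takes at least $D$ steps. If the walk stops before reaching $L_D$, scrambling does not affect this coordinate. The total variation is at most $|W|q^2(1-\delta)^D$.

**Case (A).** For each class, choose at most $q$ polynomials $g$ whose sets $g(T)$ lie in it and connect it. We generate $\varphi_v$ from a random *mode* and an independent uniform $\xi_v\in T$. Each $g$ chosen for $B_v$ is the mode with probability $\delta/q$, and then $\varphi_v\equiv g(\xi_v)$. This assigns mass at most $\delta$ to each constant. With the remaining probability, the mode is a polynomial drawn from the residual law, and $\varphi_v$ equals that polynomial.

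Number the positions in causal order. The modes after $v$ express the code as a polynomial function $G_v$ of $X_{\le v}$ and $\xi_{>v}$. By Lemma A.3,

$$G_v=\sum_{u\le v}h_{v,u}(X_u)+\sum_{u>v}k_u(\xi_u).\tag{5}$$

Up to additive constants, $k_u=h_{u,u}g$ if $u$ has mode $g$, and $k_u=0$ otherwise. By (A), $k_u$ is affine on $T$. So $k_u(\xi_u)$ is uniform on a coset of a subspace $J_u$. Define

$$Z_v=\mathrm{span}\{h_{v,v}(x)-h_{v,v}(x'):x,x'\in B_v\},\qquad H_v=\sum_{u>v}J_u .$$

Thus $Z_v$ records how $v$ can move the code, and $H_v$ is the subspace randomized after $v$. Both depend only on the modes after $v$. Also $J_v\subseteq Z_v$ and $\dim Z_v\le q$.

Call $v$ *active* if $Z_v\not\subseteq H_v$, and *productive* if $J_v\not\subseteq H_v$. By connectivity, the possible subspaces $J_v$ span $Z_v$. Given the later modes, an active position is therefore productive with probability at least $\delta/q$.

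For $v\notin W$,

$$Z_v\subseteq\sum_{u\text{ child of }v}Z_u.\tag{6}$$

Indeed, $G_{u-1}$ arises from $G_u$ by substituting for $X_u$. This changes a difference in the variable $X_v$ by an element of $Z_u$, and does not change it unless $u$ is a child of $v$. For the last position $u$, the function $G_u$ does not depend on $X_v$. Summing the changes gives (6).

Let $Z^{(t)}$ be the sum of $Z_u$ over active $u\in L_t$. Reverse induction using (6) gives $Z_v\subseteq H_v+Z^{(t)}$ for every $v$ of depth at least $t$. If $v$ is productive and has depth greater than $t$, then

$$H_v\subsetneq H_{v-1}\subseteq H_v+Z^{(t)},$$

so $H_v\cap Z^{(t)}\subsetneq H_{v-1}\cap Z^{(t)}$. The number of such $v$ is therefore at most $\dim Z^{(t)}\le q\,\#\{u\in L_t\text{ active}\}$.

Let $A_t$ be the expected number of active positions of depth at least $t$. We have shown that $(\delta/q)A_{t+1}\le q(A_t-A_{t+1})$. Since $A_0-A_1\le|W|$,

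$$A_D\le|W|\,(1+q^2/\delta)\,(1+\delta/q^2)^{-D}.$$

Finally, fix the selectors and any modes for which no position of $L_D$ is active. Switch on the selectors one at a time, in causal order. When we reach $v$, no later position has been scrambled, so (5) applies. The switch shifts the code by an element of $Z_v\subseteq H_v$ determined by $\xi_{\le v}$. The second sum in (5) is independent of $\xi_{\le v}$ and uniform on a coset of $H_v$. The law of the code is therefore unchanged. The total variation is at most $A_D$. ∎

### B.3 Induction on the vocabulary

We prove Theorem 3.4 for all clones by induction on $q$. The case $q=1$ is trivial.

Choose a minimal congruence $\beta$ and write $D=D_1+D_2$. Scramble both networks at depth $D_1$. Let $W_1$ be their common set of positions of depth at most $D_1$. Then $|W_1|\le|W|(c+1)^{D_1}$.

Condition on the classes of all values. The scrambled values on $L_{D_1}$ are uniform on their classes, and independent of each other and of all the $\varphi_v$. The operations at smaller depths are independent, with conditional laws determined by the classes on $W_1$. By (3), the law of the scrambled window is obtained from the law of the classes on $W_1$ through a Markov kernel. This kernel is the same for both networks.

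The classes themselves form $\delta$-noisy networks over the quotient clone. These agree to depth $D_2$ around the window $W_1$. The quotient has fewer symbols, and it has no organ by Lemma A.1. Lemma B.2 and the induction hypothesis bound the required distance by

$$2K|W|e^{-\kappa D_1}+K'|W|(c+1)^{D_1}e^{-\kappa'D_2}.$$

Take $D_1=\lfloor\theta D\rfloor$, where $\theta>0$ satisfies $\theta\log(c+1)<\kappa'(1-\theta)$. ∎

## C PROOF OF THEOREM 4.1

Given $C$, let $C_D$ retain the gates of depth at most $D$ from the output. Rewire the gates of depth exactly $D$ to read inputs. Then $C_D$ has at most $(c+1)^D$ gates, and on each input the two networks agree to depth $D$. Both concepts are at least $p/q$, so Theorem 3.4 gives

$$|\log\mu_C-\log\mu_{C_D}|\le Ke^{-\kappa D}.\tag{7}$$

This proves (a).

For (b), let $s$ be the bound in (a) at accuracy $\varepsilon/2$. Minimize empirical risk over circuits with at most $s$ gates. There are at most $(K(M+s)^c)^s$ of them. Each can be evaluated by summing over $q^s$ assignments to its gates. Losses lie in $[0,\log(q/p)]$. Hoeffding's inequality and a union bound make every empirical risk accurate to $\varepsilon/4$ at the stated sample size.

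For (c) and (d), the KL chain rule bounds the divergence from $\mu_{C_D}(\cdot\mid\mathbf x)$ to $\hat\mu_{C_D}(\cdot\mid\mathbf x)$ by $(c+1)^Da$. Pinsker's inequality, the probability floors and (7) give

$$\mathcal R(\hat\mu_{C_D})\le\mathcal R(\mu_C)+K\big(e^{-\kappa D}+(c+1)^D\sqrt u\big),\qquad u=a .$$

By (1), the same bound holds for $\hat\mu_{\rm AD}$ with $u=a+\log(2M/\eta)/n$, simultaneously for all $C$ and $D$.

If $0<u<1$, choose $D=\lfloor\log(1/u)/(4\log(c+1))\rfloor$. The error is then at most $Ku^\gamma$. If $u\ge1$, boundedness of the loss suffices. If $a=0$ in (d), use $C$ itself. ∎

## D PROOF OF THEOREM 4.2

Rename the organ's two symbols $0,1$, and put $e(x)=\omega(x,x,x)$. In every construction below, $q$ of the inputs are fixed to list the symbols of $\mathcal V$. We write $\mathbf x$ for the remaining inputs.

On $\{0,1\}$, the polynomials $\omega(x,y,0)$ and $\omega(x,y,1)$ are conjunction and disjunction. Any fixed monotone Boolean function of $e(x_1),\dots,e(x_j)$ is therefore computed by a subcircuit of constant size, provided none of its gates suffers a replacement. We call such a subcircuit a *block*.

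### D.1 Reliable simulation without leakage

Reliability alone does not give cryptographic hardness, because small error probabilities could reveal internal values. Part (ii) below removes this leakage.

**Lemma D.1.** *There are $p_0>0$ and $K$ with the following property. Let $B$ be a Boolean circuit with $s\ge1$ binary conjunctions and disjunctions. Let $m\ge K\log(2s)$ be a power of two.*

*(i) A circuit $C$ with at most $Ksm$ gates outputs $B(e(\mathbf x))$ with probability at least $0.99$, for every $\mathbf x$ and every $p\le p_0$.*

*(ii) For fixed $p\le p_0$, one can add at most $Km^2$ gates, retain this accuracy, and ensure that*

$$\|\mu_C(\cdot\mid\mathbf x)-\nu_{B(e(\mathbf x))}\|_{\rm TV}\le2^{1-m},$$

*where the laws $\nu_0,\nu_1$ do not depend on $B$ or $\mathbf x$.*

*Proof.* Let $k=257$ and $m'\in\{m,m/2\}$. Call tuples $I_1,\dots,I_{m'}\in[m]^k$ a *sampler* if, for every $E\subseteq[m]$ with $|E|\le m/8$, at most $m'/32$ of the tuples have a majority of their entries in $E$.

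A uniform tuple has such a majority with probability at most $2^k8^{-k/2}=2^{-k/2}$. Independent uniform tuples therefore fail to form a sampler with probability at most $2^{m+m'-km'/64}\le2^{-m'}$. In particular, samplers exist at every width.

(i) Represent each Boolean gate by a bundle of $m$ positions. Call a bundle *good* if at most a $1/16$ fraction of its positions differ from the correct symbol. Each input serves as its own bundle, repeated $m$ times and read through $e$.

For a conjunction of bundles $x,y$, let block $i$ compute the majority of $e(x_j)\wedge e(y_j)$ over $j\in I_i$. Treat disjunctions in the same way. After the output bundle, use majority blocks and samplers to halve the width repeatedly, until one position remains.

Each block has at most $K_0$ gates. If the incoming bundles are good, a new bundle of width $m'$ is good unless more than $m'/32$ of its blocks contain a replacement. For small $p_0$, that event has probability at most $2^{m'}(K_0p)^{m'/32}\le200^{-m'}$. The total failure probability is at most $s\,200^{-m}+1/199\le0.01$.

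(ii) Before the halving, insert $t$ layers of majority blocks of width $m$, wired by independent uniform tuples. Run these layers twice with the same noise. Start one run from a good bundle for the symbol $b$, and the other from the constant bundle $(b,\dots,b)$.

While both runs are good, the union $E$ of their wrong positions has size at most $m/8$. It contains the set $\Delta$ on which they differ. A block in the next layer can differ only if it reads a position of $\Delta$ and, in addition, contains a replacement or has a majority of its entries in $E$. For small $p_0$, the next disagreement set therefore satisfies

$$\mathbb E|\Delta'|\le k\big(K_0p+2^{-(k-1)/2}\big)|\Delta|\le|\Delta|/2 .$$

Averaged over the wiring, the probability that both runs remain good and still differ after $t$ layers is at most $m2^{-t}$.

There are at most $2q^m$ choices of $b$ and starting bundle. Choose $t=O(m)$ with $2q^mm2^{-t}\le2^{-m}/4$. By Markov's inequality, at least three quarters of the wirings make every one of these disagreement probabilities at most $2^{-m}$. A fraction at most $t2^{-m}<1/2$ of the wirings contain a layer that is not a sampler. Fix a wiring with both properties.

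Let $\nu_b$ be the output law when the inserted layers start from $(b,\dots,b)$. The coupling bounds the total variation by $2^{-m}+(s+2t)200^{-m}\le2^{1-m}$. The error probability is at most $(s+t)200^{-m}+1/199\le0.01$. ∎

### D.2 The lower bounds

Round a predictor to the bit $\mathbb 1\{\hat\mu(1\mid\mathbf x)\ge1/2\}$. Suppose the true conditional gives probability at least $0.98$ to one bit and the rounding returns the other. Pinsker's inequality bounds their KL divergence below by $2(0.48)^2$. For targets with such a dominant bit at each input,

$$\mathcal E(\hat\mu)\ge0.46\,\Pr(\text{the rounded bit is wrong}).\tag{8}$$

We present an *address* in $\{0,1\}^r$ together with its complement. By De Morgan's laws, a Boolean circuit on addresses then becomes a monotone circuit at a constant-factor cost.

**(a)** Draw a uniform table $\theta\in\{0,1\}^{2^r}$, and use uniform addresses. Lookup in $\theta$ takes $O(2^r)$ Boolean gates. Lemma D.1(i) implements it with $O(r2^r)$ library gates and $q+2r$ inputs. Choose $r$ as large as the budget $s$ permits, so that $2^r\ge s/(K\log s)$.

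The sample carries at most $n\log q$ nats of information about $\theta$. Suppose $n\le2^r/(8\log q)$. The average conditional entropy of a bit of $\theta$ is then at least $\log2-1/8$, which exceeds the binary entropy of $1/4$. By Fano's inequality and concavity, the expected rounding error is at least $1/4$. Equation (8) gives expected excess risk at least $0.115$ for some $\theta$.

**(b)** The assumption yields pseudorandom functions $\{0,1\}^r\to\{0,1\}$ with circuits of size $\mathrm{poly}(r)$ (Goldreich et al., 1986; Håstad et al., 1999). Implement them by Lemma D.1(ii) with $r\le m<2r$.

Suppose the learner exists. Given an oracle $F$, a distinguisher draws uniform addresses $i$ and labels them from $\nu_{F(i)}$. The two laws are hard-wired to exponential precision. It runs the learner, and accepts if the rounded prediction equals $F$ at a fresh address.

If $F$ is pseudorandom, the simulated sample is exponentially close to a true sample. By (8), the acceptance probability is at least $\frac23(1-0.1/0.46)-o(1)>0.52-o(1)$. If $F$ is uniformly random, it is at most $1/2+o(1)$. This contradicts pseudorandomness.

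**(c)** Apply one library gate to fixed inputs $r$ times. Let $v_0$ be its noiseless value and $V_1,\dots,V_r$ its outputs. The events $e(V_j)\ne e(v_0)$ are independent. Each has probability $\zeta p$, for a constant $\zeta\ge1/q$.

Put $p'=p-10q/\sqrt r$. By Chebyshev's inequality, a threshold on $\sum_je(V_j)$ distinguishes $p$ from $p'$ with error at most $0.01$. A sorting network computes this threshold with $O(r\log^2r)$ monotone gates (Batcher, 1968). Lemma D.1(i) gives a single circuit with $O(r\log^3r)$ gates. It outputs one bit with probability at least $0.98$ at noise $p$, and the other bit with probability at least $0.98$ at noise $p'$. Choose $r\ge s/(K\log^3s)$ within the budget.

Reveal to the learner all the noise in $N'$ source gate applications. The KL divergence between the two observation laws is at most

$$\frac{N'(p-p')^2}{p(1-p)}\le \frac{KN'}{r}.$$

If $N'$ is a sufficiently small multiple of $r$, their total variation is at most $1/2$. The rounded prediction is then wrong with probability at least $1/4$ at one of the two levels. Apply (8). ∎

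The input distributions above can be made strictly positive by mixing in the uniform law with exponentially small weight. The slack in the constants preserves all three conclusions.

## E RELATED WORK

### E.1 Learning over a restricted basis

Anonymous (2026) supplies the adaptation problem, the size-dependent upper bounds, and an exact analysis of signal loss in unary permutation chains. Dalmau (1999) classifies noiseless Boolean bases by query learnability. Related classifications for fitting and PAC learning appear in ten Cate (2026).

On two symbols, the libraries without an organ are the affine, conjunctive and disjunctive ones, which are the familiar tractable cases. On larger vocabularies, the noisy and noiseless classifications differ, as the last row of Example 3.2 shows. The reduction from cryptography follows Goldreich et al. (1986) and Kearns & Valiant (1994).

### E.2 Reliable computation and ergodicity

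The restoring organ and the use of bundles are due to von Neumann (1956). Lemma D.1(i) is a standard construction in the style of Pippenger (1985). Evans & Schulman (1999) prove information decay for Boolean gates above a noise level determined by fan-in. Shutty et al. (2018) relate reliable Boolean computation to the existence of a noisy amplifier. Tan et al. (2023) give positive results for particular gates over larger alphabets.

At arbitrarily small noise, Marcovici et al. (2019) prove ergodicity for several families of cellular automata, including XOR and rules with a spreading symbol. Some of their results allow more general noise than ours. Makur et al. (2022) treat AND and XOR on a planar grid. Theorem 3.4 covers every wiring and every library that cannot compute reliably at any noise level. We know of no earlier characterization of these libraries over general alphabets.

### E.3 Finite algebras

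Lemmas A.1–A.3 and the construction of the unit in Lemma A.5 use standard arguments of tame congruence theory (Hobby & McKenzie, 1988). They are reproved here so that Pálfy's theorem is the only algebraic input to Theorem 3.4. The interpolation in case (S) is the Margulis–Russo argument. The new steps are the detecting test of Lemma A.5, the counts of critical and active positions, and their combination across congruences.

## F LIMITATIONS

**Noise.** The classification concerns replacement noise and does not classify arbitrary conditional tables. For libraries with an organ, we do not locate the noise threshold, and our $p_0$ is very small. Theorem 4.2 is therefore not a statement about the noise levels in the experiments of Anonymous (2026).

**Constants.** The library and vocabulary are fixed. The exponents in Theorem 4.1 deteriorate as $q$ grows or $p$ decreases, and we do not claim that they are optimal.

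**Worst-case targets.** The lower bounds use designed circuits and input distributions that supply constants. Natural targets over a library with an organ may still be easy to learn.
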